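\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{The Value of Each Additional Transshipment in On-Demand Delivery: Tight Scaling Laws in the Euclidean Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Transshipment is usually evaluated by comparing one hub design with one direct-delivery heuristic. This paper compares the best possible operations, for every fixed number $j$ of transshipments per order. Orders form a Poisson process of flux $\lambda$, with bounded origin--destination density and lengths at most $L$. Vehicles move in the plane at speed $v$, handling takes no time, and microhubs are free. The mean delay beyond direct travel must not exceed $\tau\le L/v$. Let $N=\lambda Lv\tau^2\ge1$, and let $\kappa$ be the vehicle capacity. We prove that the least possible vehicle miles traveled equal the direct order miles divided by $\min\{\kappa,N^{1/3}\}$ without transshipment, and by $\min\{\kappa,N^{j/(j+1)},\sqrt{\lambda L^2\tau}\}$ with $j\ge1$ transshipments, up to factors depending only on $j$ and the density bound. The minimum fleet obeys the same law. The lower bounds hold for all policies, including those that know all future orders. They are attained by timetabled networks that need only a short notice of each order, such as meal preparation provides. With ample capacity and a fixed delay target, one transshipment is optimal up to a constant factor. With ample capacity and sufficiently tight targets, every further transshipment saves another power of $N$. For unlimited transshipment, we determine the optimum within a factor $O(\log^4 2N)$.
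\end{abstract}

\section{Introduction}

A meal delivery platform saves mileage by carrying several orders on one vehicle, but a short delivery promise leaves few orders that can travel together from door to door. Transshipment relaxes this restriction. A package can share its first vehicle with orders from nearby restaurants and its last vehicle with orders for nearby customers.

\citet{shi} propose such an operation, with one central microhub and deliverers confined to sectors around it. They compare it with a nearest-point pickup-and-delivery heuristic through continuous approximations, and find that it performs better when demand is high or supply is low. Their underlying question is under which market conditions transshipment pays. A comparison of two designs leaves part of that question open. The saving could reflect a weak benchmark, and a design with more hubs or more transfers could save far more.

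This study answers the question, up to constant factors, with no restriction on the routing policy. We consider Poisson orders with a bounded origin--destination density, Euclidean travel, instantaneous handling, and freely placed microhubs. Let $\lambda$ be the order flux, $L$ the longest order distance, $v$ the speed, and $\tau\le L/v$ the permitted mean delay beyond direct travel. The governing quantity is
\[
N=\lambda Lv\tau^2 ,
\]
which measures how many orders are close enough to a given one, in position, direction and time, to share a substantial part of its trip. If $N\le1$, no operation saves more than a constant factor over delivering orders one at a time. If $N\ge1$, the best possible saving with $0,1,2,3,\dots$ transshipments per order is a factor of order
\[
N^{1/3},\quad N^{1/2},\quad N^{2/3},\quad N^{3/4},\quad\dots,
\]
until it reaches either the vehicle capacity or the limit $\sqrt{\lambda L^2\tau}$ imposed by having to visit every door. Theorem~\ref{thm} gives the precise statement. Its lower bound allows complete knowledge of the future. Its upper bound uses orders announced at most $N^{-1/3}L/v$ before they are ready, and needs no announcement when $\tau$ exceeds that time.

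Section~\ref{sec:lit} reviews related work. Section~\ref{sec:with} presents the model and the theorem, followed by the limits and the design for systems with transshipment. Section~\ref{sec:without} treats the benchmark without transshipment, Section~\ref{sec:compare} compares the two, and Section~\ref{sec:end} concludes. Proofs are collected in the appendix.

\section{Literature Review}\label{sec:lit}

\subsection{Pooled delivery without transshipment}

Analytical models of many-to-many service go back to \citet{dag78}, whose heuristic is the basis of the benchmark in \citet{shi}. \citet{do19} give a general framework for door-to-door services, and \citet{doy20} add guarantees on service time and detour. These models approximate specified operating rules. \citet{tachet} show empirically that the shareability of taxi trips is described by one dimensionless combination of demand, speed and tolerated delay. Our $N$ is a parameter of the same kind.

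Among rigorous results, \citet{bvr} establish the square-root relation between demand and fleet size for requests with a single location. \citet{wsd08} study pickup and delivery with $m$ uncapacitated vehicles. For separable policies, which split the problem into assignment and routing, they obtain delays of order $\lambda/m^{3/2}$ when both ends of each request are known. This corresponds to our case $j=0$ at a fixed delay target. Our lower bound does not require separability, and it also gives the dependence on the target as the target shrinks.

\subsection{Pooled delivery with transshipment}

\citet{dag87} compares many-to-many networks with zero, one and two transshipments by continuous approximation. The closest rigorous work is that of \citet{wsd06,wsd07}, who show that relaying reduces the delay to order $\lambda/m^2$ and prove lower bounds for classes of policies. The demand exponents $2/3$ and $1/2$ that we obtain at a fixed target are thus already visible in their work. Their estimates concern the total time in the system, so a detour comparable to the trip itself affects only a constant. We constrain the \emph{excess} over direct travel. To our knowledge, the resulting sequence of exponents has not been identified before.

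In worst-case routing, \citet{cr} and \citet{gupta} bound the gap between tours with and without intermediate unloading, and \citet{held} study handovers under a deadline from a single depot. \citet{deza} optimize parcel routes on scheduled line networks with handling times. For static networks, \citet{aldous} relates total length to the number of hops. His route lengths are within a factor $1+o(1)$ of the direct distance, and there are no vehicles or timetables.

Three ideas in our proofs have precedents. Following an envelope of lines between two points is the routing method of \citet{ak}. Letting the lateral tolerance grow as the square root of distance is familiar from shallow-light trees \citep{solomon}. Controlling all paths through a union bound over connected sets of cells is the lattice-animal method \citep{cox}.

\section{Meal Delivery System with Repeated Transshipment}\label{sec:with}

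This section defines the system and states the main theorem. It then develops the limits that every policy obeys and a design that attains them.

\subsection{Service setting}

The service region is a disk $D$ of area $A$ and diameter at least $L$. An order $(t,x,y)$ becomes ready at time $t$ at the point $x$ and must be taken to $y$. Its length is $\ell=|y-x|$ and its direction is $e=(y-x)/\ell$. Orders form a Poisson process on $[0,\infty)\times D\times D$ with intensity $\lambda f(x,y)$, where
\begin{equation}\label{eq:f}
\iint f=A,\qquad f\le F/L^2,\qquad f(x,y)=0\ \text{ if }|x-y|>L .
\end{equation}
Here $F$ is a fixed constant. Demand need not be uniform or isotropic. In particular, \eqref{eq:f} covers the Rayleigh distance profile of \citet{shi}, truncated at the maximum ordering distance.

A \emph{policy} operates a finite fleet of $m$ vehicles. Each vehicle moves in the plane at speed at most $v$ and carries at most $\kappa\in\{1,2,\dots,\infty\}$ packages. Packages move only on vehicles, and loading and unloading take no time. A policy may be randomized. It has \emph{notice} $\nu$ if it learns of each order at time $t-\nu$, and it is \emph{clairvoyant} if it knows all orders from the start.

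\subsection{Lifetime of an order and performance metrics}

The journey of a package consists of \emph{legs}, each running from a loading to the next unloading. Between two legs it undergoes a \emph{transshipment}, during which it may wait where it was left. Unless stated otherwise, any point can serve as a microhub. The \emph{delay} of an order is its delivery time minus $t+\ell/v$.

Let $V(T)$ be the distance driven by all vehicles during $[0,T]$, loaded or empty. The vehicle miles traveled (VMT) per unit time and the mean delay are
\[
Q=\limsup_{T\to\infty}\frac{\E V(T)}{T},\qquad
W=\limsup_{T\to\infty}\frac{1}{\lambda AT}\,\E\sum_{\text{orders with }t\le T}\text{delay}.
\]
Clearly $Q\le mv$. A policy is \emph{admissible} if $W\le\tau$.

\subsection{The optimal scaling law}

Put $\delta=v\tau/L$ and $N=\lambda Lv\tau^2$, so that $N/\delta=\lambda L^2\tau$. Define
\begin{equation}\label{eq:b}
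\beta_0=N^{1/3},\qquad
\beta_j=\min\bigl\{N^{j/(j+1)},\sqrt{N/\delta}\bigr\}\quad(j\ge1),\qquad
b_j=\min\{\kappa,\beta_j\}.
\end{equation}

\begin{thm}\label{thm}
There is a constant $C$, depending only on $F$, such that the following holds whenever $\delta\le1$, $N\ge1$ and $j\ge0$.
\begin{enumerate}
\item[(a)] Every admissible policy with at most $j$ transshipments per order, even a clairvoyant one, satisfies
\[
mv\ge Q\ge\frac{1}{C(j+1)^2}\cdot\frac{\lambda AL}{b_j}.
\]
\item[(b)] Some admissible policy with at most $j$ transshipments per order, finitely many fixed microhubs, and notice $L/(v\beta_j)$ satisfies
\[
Q\le mv\le C(j+1)^4\cdot\frac{\lambda AL}{b_j}.
\]
If $\delta\beta_j\ge1$, no notice is needed.
\end{enumerate}
\end{thm}

\noindent The direct order miles per unit time are of order $\lambda AL$. Thus $b_j$ is, up to constants, the largest attainable number of direct order miles per vehicle mile.

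In the rest of the paper we choose units with $L=v=1$, so that $\tau=\delta\le1$ and $N=\lambda\delta^2$. We write $J=j+1$ for the permitted number of legs. The letters $c$ and $C$ denote positive constants that depend only on $F$ and may change from line to line.

\subsection{Limits on all policies}

Three limits hold however often packages are transferred.

\begin{prop}\label{p:free}
Every admissible policy satisfies $Q\ge c\lambda A/\min\{\kappa,\,1+N,\,1+\sqrt{N/\delta}\}$.
\end{prop}

\noindent The three terms come from vehicle capacity, from the scarcity of orders heading the same way at the same time, and from the need to reach every origin.

The number of transshipments enters through the lengths of successive legs. Put $\ell_0=(8\pi F)^{-1/2}$. Call an order \emph{regular} if its length is at least $\ell_0$ and its delay is at most $5\delta$. For $0<S\le1$ and $k\ge1$, a regular order is of
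\begin{itemize}
\item type $\mathrm{I}(S,k)$ if it has a leg of length at least $2S$ before which it is carried at most $S/k^2$;
\item type $\mathrm{II}(S,k)$ if it has a leg of length at least $2S$ after which it is carried at most $S/k^2$;
\item type $\mathrm{III}(k)$ if one leg has both properties with $S=\ell_0/4$.
\end{itemize}

\begin{prop}\label{p:types}
Let $0<\varepsilon<1$. Under any policy, the expected number of orders with $t\le T$ that are of type $\mathrm{I}(S,k)$ is at most
\begin{equation}\label{eq:one}
\varepsilon\lambda AT+C\Bigl(\frac Nk+\frac{k+\log(1/\varepsilon)}{S}\Bigr)\E V(T+6).
\end{equation}
The same bound holds for type $\mathrm{II}(S,k)$. For type $\mathrm{III}(k)$ the bound is
\begin{equation}\label{eq:two}
\varepsilon\lambda AT+C\Bigl(\frac N{k^2}+k+\log(1/\varepsilon)\Bigr)\E V(T+6).
\end{equation}
\end{prop}

\noindent A long leg that begins close to a restaurant can therefore be shared with few other orders. In an economical operation, legs must lengthen gradually away from both ends of the trip. With only $J$ legs, they cannot lengthen gradually enough.

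\begin{prop}\label{p:chain}
If $N\ge1$ and $j\ge1$, every admissible policy with at most $j$ transshipments per order satisfies $Q\ge c\lambda A/(J^2N^{j/J})$.
\end{prop}

\subsection{Reservation model}

Our designs operate fixed routes with one departure, or \emph{run}, every $\delta$ time units. An order reserves its whole journey when it is announced. Reservations on different routes interact, and the following model bounds the resulting waits.

There are finitely many \emph{resources}. Resource $\omega$ offers $c_\omega\ge1$ places on each run $n\in\mathbb Z$. Every order $o$ needs at most $h$ resources and has a \emph{nominal run} $n_\omega(o)$ on each. These are determined by the order and an independent random mark. Orders are booked in the sequence of their ready times. Order $o$ receives the least integer \emph{shift} $d(o)\ge0$ for which all its runs $n_\omega(o)+d(o)$ have a free place, and it takes one place on each.

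\begin{prop}\label{p:book}
Suppose that, for every $\omega$ and $n$, the expected number of orders with nominal run $n$ on $\omega$ is at most $c_\omega/(8h)$. Then, for every $T$,
\[
\E\sum_{t\le T}d(o)\le(4h+1)\,\E\#\{o:t\le T\}.
\]
\end{prop}

\noindent No consistency between the timetables of different resources is required.

\subsection{Network design}\label{sec:design}

We build a system with mean delay $O(J\delta)$ under the assumption $N\ge10^6$. The construction uses $\lambda$ only as an upper bound on the true flux, so a change of parameters will then give Theorem~\ref{thm}(b).

Let $j\ge1$ and $\mu=100N/\beta_j$. Then $\mu^J\ge N$ and $\mu\ge100\max\{1,\sqrt{N\delta}\}$. Let $J'\le J$ be the least integer with $J'\ge2$ and $\mu^{J'}\ge N$. Put $p=\lceil J'/2\rceil$ and $q=\lfloor J'/2\rfloor$. For the \emph{levels} $i=1,\dots,p$, define
\begin{equation}\label{eq:levels}
\theta_i=\sqrt{N\delta}\,\mu^{-i},\qquad
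w_i=\sqrt{\delta/N}\,\mu^{i-1},\qquad
s_i=\mu^{2i}/N,\qquad r_i=\min\{1,3s_i\}.
\end{equation}

\emph{Routes.}\quad At level $i$, take $\lceil2\pi/\theta_i\rceil$ equally spaced directions. In each direction take parallel directed lines at spacing $w_i$. On each line, with longitudinal coordinate $\xi$, take the segments $nr_i\le\xi\le(n+5)r_i$, $n\in\mathbb Z$. The segments within distance $1$ of $D$ are the \emph{routes}. Low levels have closely spaced lines in few directions, and high levels have widely spaced lines in many directions. The product $\theta_iw_i=\delta/\mu$ is the same at every level.

\emph{Itineraries.}\quad For a given order, use coordinates in which $x=(0,0)$ and $y=(\ell,0)$, and denote the first coordinate by $a$. For each $i\le p$, choose a level-$i$ line whose angle with $e$ lies in $[4\theta_i,5\theta_i]$ and which passes through or above $x$ at distance less than $w_i$. On that line, choose the route whose middle fifth contains the projection of $x$. For each $i\le q$, do the same at $y$, with the angle in $[-5\theta_i,-4\theta_i]$. The \emph{itinerary} lists the origin routes of levels $1,\dots,p$, followed by the destination routes of levels $q,\dots,1$.

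\emph{Runs.}\quad Each level-$i$ route is operated in
\begin{equation}\label{eq:copies}
M_i=\bigl\lceil8(J+4)F\,(4+\lambda\delta\theta_iw_i/\kappa)\bigr\rceil
\end{equation}
copies, and an order picks one copy of each of its routes uniformly at random. On each copy a vehicle departs every $\delta$ time units, advances in $\xi$ at the constant rate $1/(1+\theta_i^2)$, and returns empty. The nominal run on the $k$-th route of the itinerary is the one for which
\begin{equation}\label{eq:nominal}
(\text{departure time})-(a\text{-coordinate of the starting point})\in t+300(J+k)\delta+[0,\delta).
\end{equation}

\emph{Door stops.}\quad Level-1 vehicles leave their lines to visit origins and destinations. Put $g=w_1/\theta_1=100/\beta_j$, and divide each level-1 route into equal cells of length between $g$ and $2g$. A stop reserves the cell containing its $\xi$-coordinate and the next cell. Each cell of each copy is a resource with one place per run. The \emph{waypoints} of a run are its stops, together with the cell boundaries on the line whose $\xi$-distance from all its stops is at least $g$. The vehicle follows the polygon through the waypoints in order of $\xi$. If $\kappa<\infty$, each copy of each route is also a resource with $\kappa$ places per run.

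\emph{Transfers.}\quad The package follows the lower envelope, over $0\le a\le\ell$, of the paths of its $J'$ booked runs, each extended along its line. It changes vehicles where the envelope changes paths.

\begin{prop}\label{p:design}
For $N\ge10^6$, this design is feasible with notice $1000/\beta_j$. It uses at most $j$ transshipments per order, has mean delay at most $CJ\delta$, and needs at most $CJ^2\lambda A/b_j$ vehicles. These statements remain true when the transfers are moved to a suitable finite set of fixed microhubs.
\end{prop}

\section{An Order-Optimal Benchmark without Transshipment}\label{sec:without}

\subsection{Limits on direct service}

Without transshipment, one vehicle must reach both ends of an order. The resulting limit also applies to systems with too few microhubs, because most orders cannot reach a hub without missing the target.

\begin{prop}\label{p:zero}
Let $N\ge1$. Suppose that an admissible policy makes no transshipments, or makes any number of them but only at $H\le cA/\sqrt\delta$ fixed microhubs. Then $Q\ge c\lambda A/b_0$.
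\end{prop}

\subsection{A corridor design}

Use one level of routes as in Section~\ref{sec:design}, with
\[
\theta=w=\sqrt\delta\,N^{-1/3},\qquad r=1,\qquad g=N^{-1/3}.
\]
An order uses one route. Its direction is within $\theta$ of $e$, its line passes within $w$ of $x$, and its middle fifth contains the projection of $x$. Both stops are made on the same run, with cells, reservations and waypoints as before. Each route has $\lceil C(1+\lambda\delta\theta w/\kappa)\rceil$ copies, and vehicles advance in $\xi$ at the rate $1/(1+16\delta)$. The nominal run is the first to reach the $\xi$-coordinate of $x$ at or after time $t$.

\begin{prop}\label{p:corridor}
For $N\ge10^6$, the corridor design is feasible with notice $85/\beta_0$. It has mean delay at most $C\delta$ and needs at most $C\lambda A/b_0$ vehicles.
\end{prop}

\section{Comparative Analysis}\label{sec:compare}

Let $Q_j^*$ be the infimum of $Q$ over admissible policies with at most $j$ transshipments per order, and let $Q_\infty^*$ be the infimum with no such limit. The statements below hold whether the policies are clairvoyant or have notice $\min\{1,N^{-1/3}\}$. The symbol $\asymp$ denotes equality up to factors depending only on $F$ and, where it is finite, on $j$.

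\subsection{When transshipment is effective}

\begin{cor}\label{c:first}
If $N\le1$, then $Q_0^*\asymp Q_\infty^*\asymp\lambda A$. If $N\ge1$, then
\[
\frac{Q_0^*}{Q_1^*}\asymp1+\min\Bigl\{N^{1/6},\frac{\kappa}{N^{1/3}}\Bigr\},
\qquad
\frac{Q_0^*}{Q_\infty^*}\le C\Bigl(1+\min\Bigl\{N^{2/3},\frac{\kappa}{N^{1/3}}\Bigr\}\Bigr).
\]
\end{cor}

\noindent The saving from transshipment thus tends to infinity exactly when both $N$ and $\kappa/N^{1/3}$ do. The first condition agrees with the finding of \citet{shi} that high demand and long orders favor transshipment. The second says that vehicles must be larger than direct service can fill.

It is instructive to fix the region and the delay target, take $\kappa=\infty$, and let $\lambda$ grow. Any fixed target is covered by Theorem~\ref{thm}, since $L$ and $D$ can be enlarged at the cost of changing $F$. Then $Q_0^*$ grows as $\lambda^{2/3}$, while $Q_1^*$ and $Q_\infty^*$ both grow as $\lambda^{1/2}$. The approximations of \citet{shi} give bounded waiting time and VMT of order $\lambda^{1/2}$ when the fleet, the number of sectors and the batch size are suitable multiples of $\sqrt\lambda$. No policy improves on that growth rate. Its advantage over the best direct service is of order $\lambda^{1/6}$.

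\subsection{How many transshipments are useful}

For $\kappa=\infty$ and $\lambda\delta^2\ge1$, Theorem~\ref{thm} reads
\[
\frac{Q_0^*}{A}\asymp\Bigl(\frac\lambda\delta\Bigr)^{2/3},\qquad
\frac{Q_j^*}{A}\asymp\lambda^{1/(j+1)}\delta^{-2j/(j+1)}+\Bigl(\frac\lambda\delta\Bigr)^{1/2}\quad(j\ge1).
\]

\begin{cor}\label{c:many}
Let $N\ge1$ and $b_\infty=\min\{\kappa,N,\sqrt{N/\delta}\}$.
\begin{enumerate}
\item[(a)] If $j\ge1$ and $\delta\ge N^{-(j-1)/(j+1)}$, then $Q_j^*\asymp Q_\infty^*$.
\item[(b)] If $j\ge2$, $\delta\le N^{-(j-1)/(j+1)}$ and $\kappa\ge N^{j/(j+1)}$, then $Q_{j-1}^*/Q_j^*\asymp N^{1/(j(j+1))}$.
\item[(c)] In all cases, $c\lambda A/b_\infty\le Q_\infty^*\le C(\log 2N)^4\lambda A/b_\infty$.
\end{enumerate}
\end{cor}

\noindent No fixed number of transshipments is therefore sufficient in all markets. The hierarchy does not depend on advance notice: when $N^{-j/(j+1)}\le\delta\le N^{-(j-1)/(j+1)}$, Theorem~\ref{thm}(b) attains $\beta_j=N^{j/(j+1)}$ without any. It does depend on having many microhubs. By Proposition~\ref{p:zero}, a single hub gains only a constant factor over the best direct service once $\sqrt\delta/A$ is small.

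\section{Conclusion}\label{sec:end}

For Poisson demand in the Euclidean plane with instantaneous handling, this paper determined the order of the minimum VMT and fleet for every fixed number of transshipments, throughout the range $\tau\le L/v$ and $N\ge1$. The lower bounds rest on one observation, that a long leg can be widely shared only if it starts and ends far enough from the doors. The matching networks trade precision in position for precision in direction at each transfer, and reverse the trade on the way to the customer.

Several questions remain. The constants in our designs are large, so the results describe growth rates and do not give numerical break-even points for a particular city. For unlimited transshipment, the bounds differ by a power of $\log N$. We have not determined the optimum when $\delta\beta_j$ is small and the notice is much shorter than $L/(v\beta_j)$. Finally, handling times, a price on microhubs, or a rectilinear street metric would change the trade-off and call for separate analysis.

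\section*{Nomenclature}
\begin{center}
\begin{tabular}{cl}
\hline
Notation & Description\\
\hline
$\lambda,\ A$ & Order flux and area of the region\\
$L,\ F$ & Longest order distance and bound on the scaled density\\
$v,\ \kappa,\ m$ & Vehicle speed, vehicle capacity and fleet size\\
$\tau,\ \delta$ & Mean delay target and its scaled value $v\tau/L$\\
$N$ & Pooling parameter $\lambda Lv\tau^2$\\
$j,\ J$ & Permitted transshipments and legs per order\\
$Q,\ W$ & VMT per unit time and mean delay\\
$\beta_j,\ b_j$ & Optimal saving factor without and with the capacity limit\\
$\theta_i,\ w_i,\ 5r_i$ & Angular spacing, line spacing and route length at level $i$\\
\hline
\end{tabular}
\end{center}

\appendix
\section{Proofs}

\subsection{Preliminaries}

We use the Mecke formula \citep[Theorem 4.1]{lp}. For a Poisson process $\Pi$ with intensity measure $\Lambda$ and a measurable $G\ge0$, it states that $\E\sum_{o\in\Pi}G(o,\Pi\setminus\{o\})=\int\E G(o,\Pi)\,\Lambda(do)$. We also use the bound
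\begin{equation}\label{eq:tail}
\PP(X\ge K)\le\exp(2\E X-K)
\end{equation}
for a Poisson variable $X$, which follows from $\E\exp(X)\le\exp(2\E X)$.

\emph{Regular orders.}\quad By \eqref{eq:f}, $F\ge1/\pi$, so $\ell_0<1$. The expected number of orders with $t\le T$ and $\ell<\ell_0$ is at most $\lambda AT\,F\pi\ell_0^2=\lambda AT/8$. Under an admissible policy and for large $T$, Markov's inequality bounds the expected number with delay above $5\delta$ by $\lambda AT/4$. Hence, for all large $T$,
\begin{equation}\label{eq:regular}
\E\#\{\text{regular orders with }t\le T\}\ge\tfrac58\lambda AT .
\end{equation}
Each such order is carried a distance at most $6$ and is delivered by time $T+6$.

\emph{Losses.}\quad Consider a portion of a package's journey with duration $t_0$, displacement $z$ and path length $s\le t_0$. Let $\gamma$ be its path, parametrized by arc length. Its \emph{loss} in a unit direction $e$ is
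\[
\Delta_e=t_0-\langle z,e\rangle=(t_0-s)+\tfrac12\int_0^s|\gamma'-e|^2 .
\]
Losses are nonnegative and additive over consecutive portions. The loss of a whole journey in the order's own direction is its delay. The Cauchy--Schwarz inequality and the inequality $|z+z'|^2\le2|z|^2+2|z'|^2$ give three facts.
\begin{enumerate}
\item[(L1)] The coordinate perpendicular to $e$ has total variation at most $\sqrt{2s\Delta_e}$ on the portion.
\item[(L2)] For unit vectors $e$ and $e'$, we have $\Delta_e\le2\Delta_{e'}+s|e-e'|^2$.
\item[(L3)] If two regular orders with directions $e,e'$ ride together for a distance $S$, then $|e-e'|^2\le40\delta/S$.
\end{enumerate}
The \emph{$e$-phase} of a time and place $(t,x)$ is $t-\langle x,e\rangle$. Along a journey, the $e$-phase increases by exactly the loss $\Delta_e$.

\subsection{Proof of Proposition \ref{p:free}}

\emph{Capacity.}\quad Each regular order is carried at least $\ell_0$. By \eqref{eq:regular}, $\kappa\,\E V(T+6)\ge\frac58\ell_0\lambda AT$, so $Q\ge c\lambda A/\kappa$.

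\emph{Compatible orders.}\quad Call a regular package \emph{aligned} at the points of its path where $|\gamma'-e|^2\le20\delta/\ell_0$. Since $\int|\gamma'-e|^2\le10\delta$, it is aligned for a distance at least $\ell_0/2$.

Suppose that $o=(t,x,y)$ and $o'=(t',x',y')$ are aligned on the same moving vehicle at the same moment. Then $|e-e'|\le C\sqrt\delta$. By (L2), both journeys have loss at most $C\delta$ in direction $e$. They share a time and place, so the $e$-phases of $(t,x)$ and $(t',x')$ differ by at most $C\delta$. By (L1), $x'$ lies in a rectangle centered at $x$ with length $24$ along $e$ and width $C\sqrt\delta$.

For given $o$, these three conditions define a set of orders of intensity measure at most $C\lambda\sqrt\delta\cdot\delta\cdot\sqrt\delta=CN$. Let $K$ be a sufficiently large integer with $K\le C(1+N)$. By the Mecke formula and Markov's inequality, the expected number of orders with $t\le T$ whose set contains $K$ or more other orders is at most $\lambda AT/4$. Discard these. At almost every point of a vehicle's path, at most $K$ of the remaining regular packages are aligned. Therefore $K\,\E V(T+6)\ge\frac38\lambda AT\cdot\ell_0/2$, and $Q\ge c\lambda A/(1+N)$.

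\emph{Visiting the origins.}\quad If $N\delta<1$, then $N<\sqrt{N/\delta}$ and nothing more is needed. Otherwise put $\rho=c_0/\sqrt{\lambda\delta}=c_0\sqrt{\delta/N}$ with $c_0\le\ell_0$. Then $\rho\le\min\{\delta,\ell_0\}$. Call an order \emph{isolated} if no other order has $|t'-t|\le6\delta$ and $|x'-x|\le2\rho$. The expected number of such other orders is at most $48\pi^2Fc_0^2$, which is at most $1/4$ for small $c_0$.

By time $t+6\delta$, a regular package has either been delivered or advanced at least $\delta$ along $e$. Vehicles therefore drive at least $\rho$ inside the disk of radius $\rho$ about $x$ during $[t,t+6\delta]$. These space--time cylinders are disjoint for isolated orders. Hence $\E V(T+6)\ge\frac38\lambda AT\rho$, and $Q\ge c\lambda A/\sqrt{N/\delta}$. \qed

\subsection{Proof of Proposition \ref{p:types}}

Cut the path of each vehicle, starting at time $0$, into consecutive \emph{pieces} of length $S$. At most $V(T+6)/S$ pieces are completed by time $T+6$. Every leg of length at least $2S$ contains a complete piece.

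\emph{Type I.}\quad Assign each order of this type with $t\le T$ to the first complete piece of a qualifying leg. Fix a piece and an order $o=(t,x,y)$ assigned to it, with direction $e$. By (L3), every order $o'$ assigned to the same piece satisfies
\begin{equation}\label{eq:c1}
|e'-e|^2\le40\delta/S .
\end{equation}
From its ready time until the vehicle reaches the midpoint of the piece, $o'$ is carried at most $3S$. By (L2), this portion has $\Delta_e\le130\delta$. All these portions end at the same time and place, so
\begin{equation}\label{eq:c2}
\bigl|(t'-\langle x',e\rangle)-(t-\langle x,e\rangle)\bigr|\le130\delta .
\end{equation}

Tile the plane by rectangular cells, one of them centered at $x$, with side $S/k$ along $e$ and side $\sqrt{\delta S}/k$ across it. Let $\Gamma$ be the vehicle's path from the earliest start of an assigned leg to the midpoint of the piece. It is part of one of the portions above. By (L1), its longitudinal variation is at most $3S$ and its lateral variation is at most $C\sqrt{\delta S}$. Thus $\Gamma$ meets at most $Ck$ cells.

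Each $o'$ starts its assigned leg at a point of $\Gamma$ after being carried at most $S/k^2$. By (L1) again, $x'$ is displaced from that point by at most $S/k$ longitudinally and $C\sqrt{\delta S}/k$ laterally. Thickening the cells that meet $\Gamma$ by a bounded number of layers, we find that
\begin{equation}\label{eq:c3}
\text{all the origins $x'$ lie in one connected union $U$ of at most $Ck$ cells, with }x\in U .
\end{equation}

There are at most $\exp(Ck)$ such sets $U$, because each is traced by a walk of at most $2Ck$ steps around a spanning tree of its cells. Fix $o$ and $U$. The set of orders satisfying \eqref{eq:c1}, \eqref{eq:c2} and $x'\in U$ has intensity measure at most
\[
C\lambda\cdot\sqrt{\delta/S}\cdot\delta\cdot\frac{S\sqrt{\delta S}}{k}=\frac{CNS}{k}.
\]
Call an arbitrary order $o$ \emph{crowded} if, for some $U$, this set contains at least $K$ other orders, where
\[
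K=\bigl\lceil C_1\bigl(NS/k+k+\log(1/\varepsilon)\bigr)\bigr\rceil .
\]
Whether an order is crowded depends only on the demand, and not on the policy. For a large constant $C_1$, a union bound over $U$, together with \eqref{eq:tail} and the Mecke formula, bounds the expected number of crowded orders with $t\le T$ by $\varepsilon\lambda AT$.

If more than $K$ orders are assigned to a piece, then all of them are crowded, by \eqref{eq:c1}--\eqref{eq:c3}. The other pieces account for at most $KV(T+6)/S$ orders. This proves \eqref{eq:one}.

\emph{Type II.}\quad Assign each order to the last complete piece of a qualifying leg, and use the portion from the midpoint of that piece to delivery. Condition \eqref{eq:c1} is unchanged. Condition \eqref{eq:c3} holds for destinations, with the cells centered at $y$. The delivery time of $o'$ exceeds $t'+\ell'$ by at most $5\delta$. Hence \eqref{eq:c2} holds for the quantities $t'+\ell'-\langle y',e\rangle$, with $135\delta$ on the right. For fixed $(x',y')$ this still confines $t'$ to an interval of length $C\delta$, so the count is the same.

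\emph{Type III.}\quad Now $S=\ell_0/4$ is a constant. Assign each order to the first complete piece of a qualifying leg. By \eqref{eq:c1} and (L2), every order assigned to the piece has loss at most $C\delta$ in direction $e$ over its whole journey. Let $\Gamma$ run from the earliest start to the latest end of an assigned leg. It is covered by two of these legs, so it again meets at most $Ck$ cells. As before, one connected union $U$ of at most $Ck$ cells contains all the origins, and it now contains all the destinations too. Its area is at most $C\sqrt\delta/k$. The orders satisfying \eqref{eq:c2} with $x',y'\in U$ have intensity measure at most $C\lambda\delta(\sqrt\delta/k)^2=CN/k^2$. The same union bound gives \eqref{eq:two}. \qed

\subsection{Proof of Proposition \ref{p:chain}}

Put $\chi=N^{1/J}$. If $\chi<2$, then $N\le2N^{j/J}$ and Proposition~\ref{p:free} applies. Assume $\chi\ge2$, let $n=\lfloor J/2\rfloor$, and set
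\[
B_i=\frac{\ell_0}{4}\cdot\frac{\chi^{2i}}{N},\qquad i=0,\dots,n .
\]
Then $B_n=\ell_0/4$ if $J$ is even, and $B_n=\ell_0/(4\chi)$ if $J$ is odd.

Take a regular order and add legs of length zero so that it has exactly $J$ legs. Let $P_i$ be the total length of its first $i$ legs, and $P_i'$ that of its last $i$ legs.

Suppose that $P_n>B_n$, and let $i\ge1$ be the first index with $P_i>B_i$. Then $P_{i-1}\le B_i/\chi^2$, and leg $i$ is longer than $3B_i/4$. The order is therefore of type $\mathrm I(B_i/4,\chi/2)$. Likewise, if $P_n'>B_n$, it is of type $\mathrm{II}(B_i/4,\chi/2)$ for some $1\le i\le n$.

Otherwise $P_n+P_n'\le\ell_0/2$. Since the order has length at least $\ell_0$, the number $J$ is odd and the middle leg has length at least $\ell_0/2$. The order is then of type $\mathrm{III}(\sqrt\chi)$.

Every regular order thus belongs to one of at most $J+1$ types. Apply Proposition~\ref{p:types} to each with $\varepsilon=1/(4J+4)$. For types I and II we have $k=\chi/2$ and $S\ge c\chi^2/N$, so the bracket in \eqref{eq:one} is at most $CJN/\chi$. For type III we have $\sqrt\chi\le N/\chi$, so the bracket in \eqref{eq:two} obeys the same bound. Summing and using \eqref{eq:regular} gives
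\[
\tfrac38\lambda AT\le CJ^2\,\frac N\chi\,\E V(T+6).
\]
Since $N/\chi=N^{j/J}$, the proposition follows. \qed

\subsection{Proof of Proposition \ref{p:book}}

All sums are over orders with $t\le T$ and over the resources they need. Let $I_\omega(o)=[n_\omega(o),n_\omega(o)+d(o)]$. Each shift below $d(o)$ was refused because some run in one of these intervals was filled by $c_\omega$ earlier orders. An order occupies only one run of each resource, so
\[
d(o)\le\sum_\omega\frac1{c_\omega}\#\{o'\ne o:\ t'\le T,\ I_\omega(o')\cap I_\omega(o)\ne\emptyset\}.
\]
When two intervals intersect, one contains the left endpoint of the other. Therefore
\begin{equation}\label{eq:double}
\sum_o d(o)\le2\sum_o\sum_\omega\frac{X_\omega(o,d(o))}{c_\omega},
\end{equation}
where $X_\omega(o,d)$ counts the other orders whose nominal run on $\omega$ lies in $[n_\omega(o),n_\omega(o)+d]$.

Define
\[
Z_\omega(o)=\sup_{d\ge0}\Bigl(X_\omega(o,d)-\frac{c_\omega(d+1)}{4h}\Bigr)^+ .
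\]
For a fixed order $o$ added to the process, the counts on distinct runs are independent Poisson variables with means at most $c_\omega/(8h)$. Thus $\exp\bigl(X_\omega(o,d)-c_\omega(d+1)/(4h)\bigr)$ is a nonnegative supermartingale in $d$ with mean at most $1$. The maximal inequality gives $\PP(Z_\omega(o)>z)\le\exp(-z)$, so $\E Z_\omega(o)\le1$. By \eqref{eq:double},
\[
\sum_o d(o)\le\tfrac12\sum_o\bigl(d(o)+1\bigr)+2\sum_o\sum_\omega Z_\omega(o).
\]
The sums are almost surely finite. Rearranging and applying the Mecke formula proves the claim. \qed

\subsection{Proof of Proposition \ref{p:design}}

From \eqref{eq:levels},
\[
\theta_i\le\tfrac1{100},\qquad \theta_{i+1}\le\tfrac{\theta_i}{100},\qquad
s_i=\frac{\delta}{\theta_i^2}=\frac{w_{i+1}}{\theta_i},\qquad \delta\le r_i\le1,\qquad s_p\ge1 .
\]
The minimality of $J'$ gives $\mu^{2(p-1)}\le N$, so $w_i\le1$ for $i\le p$. Also $g=s_1/\mu$ and $\beta_j\ge\sqrt N\ge1000$, so $g\le r_1/10$.

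\emph{The runs are feasible.}\quad An order has at most one stop on any route, since its two level-1 routes have different directions. The reservations keep distinct stops of a run at least $g$ apart in $\xi$. Consecutive waypoints are therefore at least $g$ apart. All waypoints lie on the line or on its right-hand side, within distance $w_1$. The polygon thus has slope at most $w_1/g=\theta_1$ in absolute value relative to the line, and the speed is at most $\sqrt{1+\theta_1^2}/(1+\theta_1^2)\le1$. Stops lie in the middle fifth, so both ends of the route are waypoints. Capacity is respected because every order carried holds a place on the run.

\emph{The envelope has at most $J'$ legs.}\quad In the coordinates of an order, the extended paths of its runs are graphs of functions
\[
u_1,\dots,u_p,\ \tilde u_q,\dots,\tilde u_1
\]
of $a$. The heading of $u_i$ lies in $[3\theta_i,6\theta_i]$, so its slopes lie in $[3\theta_i,7\theta_i]$. The slopes of $\tilde u_i$ lie in $[-7\theta_i,-3\theta_i]$. Moreover $u_1(0)=\tilde u_1(\ell)=0$, and on $[0,\ell]$,
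\begin{equation}\label{eq:env}
3\theta_ia\le u_i(a)\le2w_i+7\theta_ia,\qquad
3\theta_i(\ell-a)\le\tilde u_i(a)\le2w_i+7\theta_i(\ell-a).
\end{equation}
The slope ranges are disjoint and decrease along the list. Hence the difference between any function and a later one is strictly increasing. The lower envelope therefore starts at $x$ on $u_1$, ends at $y$ on $\tilde u_1$, and uses each function on at most one interval, in the order of the list.

\emph{The envelope stays on the routes.}\quad Suppose that $u_i$ attains the envelope at $a$. If $i<p$, then $u_i(a)\le u_{i+1}(a)$, and \eqref{eq:env} gives $a\le w_{i+1}/\theta_i=s_i$. If $i=p$, then $a\le1\le s_p$. In both cases $a\le r_i$.

The same argument gives $\ell-a\le r_i$ where $\tilde u_i$ attains the envelope, except when $J'$ is odd and $i=q=p-1$. In that case $\theta_p/w_p=N/\mu^{J'}\le1$, so
\[
3\theta_q(\ell-a)\le\tilde u_q(a)\le u_p(a)\le9w_{q+1}.
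\]
Thus $\ell-a\le3s_q$, and again $\ell-a\le r_q$.

A point of $u_i$ with $0\le a\le r_i$ has a $\xi$-coordinate within $(r_i+5\theta_iw_i)/\cos5\theta_i$ of that of $x$. This is at most $2r_i$, because $\theta_iw_i\le r_i/100$. The point is therefore on the route itself. The same holds at the destination.

\emph{The connections are made in time.}\quad Consider the phase $\psi=\text{time}-a$ of a booked vehicle. Let its line make angle $\varphi$ with $e$, and let $\eta(\xi)$ be its offset to the left of the line. Then
\[
0\le\frac{d\psi}{d\xi}=1+\theta_i^2-\cos\varphi+\eta'(\xi)\sin\varphi\le19\theta_i^2 .
\]
The route has length $5r_i\le15s_i$, so $\psi$ increases by at most $285\delta$ during the run. By \eqref{eq:nominal}, the $k$-th vehicle of an order with shift $d$ has
\begin{equation}\label{eq:window}
\psi\in t+\bigl(300(J+k)+d\bigr)\delta+[0,286\delta]
\end{equation}
throughout its run. These windows are disjoint and increase with $k$. At each transfer point, the earlier vehicle therefore arrives first. The pickup occurs after time $t$, and the delay is at most $(600J+286+d)\delta$.

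\emph{The notice suffices.}\quad Consecutive waypoints are at most $4g$ apart, since a longer gap would contain a cell boundary at distance at least $g$ from every stop. The position of a level-1 vehicle at time $t_1$ thus depends only on stops within $\xi$-distance $5g$, all of which are made by time $t_1+10g$. By \eqref{eq:window}, every stop is made at least $300J\delta$ after its order is ready. With notice $10g=1000/\beta_j$, that position is therefore known by time $t_1-300J\delta$. The vehicles of one itinerary pass any common value of $a$ less than $300J\delta$ apart. The carrying vehicle hence knows the values of all $J'$ functions at its current $a$, and can unload at the right point.

\emph{The shifts are small.}\quad An order needs at most $h=J+4$ resources. Suppose that it uses a given level-$i$ route as an origin route, with a given nominal run. Then $x$ lies in an $r_i\times w_i$ rectangle, $y$ lies in a sector of area $\theta_i/2$ about $x$, and $t$ lies in an interval of length $\delta$ determined by $(x,y)$. Adding the destination uses, the expected demand per run is at most $F\lambda\delta\theta_iw_ir_i$. For a cell, the rectangle has length at most $4g$, and the expected demand is at most $4F\lambda\delta\theta_1w_1g=4F$. After division among the $M_i$ copies in \eqref{eq:copies}, Proposition~\ref{p:book} applies. The mean shift is at most $4J+17$, so $W\le CJ\delta$.

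\emph{The fleet.}\quad Since $w_i,r_i\le1$ and $A\ge\pi/4$, level $i$ has at most $CA/(\theta_iw_ir_i)$ routes. A round trip takes at most $15r_i$, and $r_i\ge\delta$, so each copy needs at most $Cr_i/\delta$ vehicles. The level needs at most
\[
\frac{CAM_i}{\theta_iw_i\delta}\le CJA\Bigl(\frac{\mu}{\delta^2}+\frac\lambda\kappa\Bigr)\le\frac{CJ\lambda A}{b_j}
\]
vehicles, because $\mu/\delta^2=100\lambda/\beta_j$. There are at most $J$ levels.

\emph{Fixed microhubs.}\quad We may replace $\kappa$ by $\min\{\kappa,\lceil\beta_j\rceil\}$ without changing $b_j$. A run then makes at most $2\kappa$ exchanges. Move each to the nearest point of a fixed square grid of mesh $\delta/(4\kappa)$, which both vehicles reach by an out-and-back detour. Only finitely many grid points can be used. The detours delay a run by at most $\delta$, so the windows \eqref{eq:window} remain disjoint and all the bounds persist. \qed

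\subsection{Proof of Proposition \ref{p:zero}}

Suppose that a regular order passes through a point $z$. Then $|x-z|\le6$, and by (L1), $z$ is within $\sqrt{60\delta}$ of the line through $x$ and $y$. For given $x$, this confines $e$ to arcs of total length at most $C\sqrt\delta/|x-z|$. Integrating over $x$ shows that such orders arrive at rate at most $C\lambda\sqrt\delta$.

If $H\le cA/\sqrt\delta$ with $c$ small, the regular orders that visit a hub thus have rate at most $\lambda A/8$. By \eqref{eq:regular}, at least $\lambda AT/2$ regular orders, in expectation, have a single leg. All of them are of type $\mathrm{III}(N^{1/3})$. With $\varepsilon=1/4$, \eqref{eq:two} gives $Q\ge c\lambda A/N^{1/3}$. The bound $Q\ge c\lambda A/\kappa$ is in Proposition~\ref{p:free}. \qed

\subsection{Proof of Proposition \ref{p:corridor}}

Every stop is within $w+\theta=2w$ of the line, and its $\xi$-coordinate is at least $1$ from the ends of the route. Each pickup precedes its drop-off in $\xi$. A cell needed by both stops of one order is reserved once.

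Two consecutive waypoints are either at least $g$ apart in $\xi$ or are the two stops of one order. In the first case the absolute slope between them is at most $4w/g=4\sqrt\delta$. In the second it is at most $\tan\theta\le4\sqrt\delta$. The speed is therefore at most $1$. An order with shift $d$ waits at most $(1+d)\delta$ and rides for at most $(1+16\delta)\ell$, so its delay is at most $(17+d)\delta$. As before, the position of a vehicle depends only on stops within $5g$. These are reached within time $85g$, which gives the notice.

The expected demand per run is at most $C\lambda\delta\theta w$ for a route, and at most $C\lambda\delta\theta wg=C$ for a cell. With the stated number of copies, Proposition~\ref{p:book} applies with $h=5$, so $W\le C\delta$. There are at most $CA/(\theta w)$ routes, and each copy needs at most $C/\delta$ vehicles. Since $1/(\theta w\delta)=\lambda/N^{1/3}$, the fleet is at most $C\lambda A(N^{-1/3}+1/\kappa)$. \qed

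\subsection{Proof of Theorem \ref{thm}}

Part (a) follows from Propositions~\ref{p:free} and~\ref{p:chain} when $j\ge1$, and from Proposition~\ref{p:zero} when $j=0$.

For part (b), apply Proposition~\ref{p:design} or~\ref{p:corridor} with
\[
\bar\delta=\frac{\delta}{C_2J},\qquad \bar\lambda=\frac{2000^3N}{\bar\delta^{\,2}}
\]
in place of $\delta$ and $\lambda$, where $C_2\ge1$. This is allowed because $\bar\lambda\ge\lambda$, and both proofs use only an upper bound on the intensity. For a large constant $C_2$, the mean delay is at most $\delta/2$. The new parameters satisfy $\bar N=2000^3N$ and $\bar\beta_j\ge2000\beta_j$. The notice needed is thus at most $1/(2\beta_j)$, and the fleet is at most $CJ^2\bar\lambda A/b_j\le CJ^4\lambda A/b_j$.

If $\delta\beta_j\ge1$, the notice needed is at most $\delta/2$. A policy with no notice can then treat every order as ready at time $t+\delta/2$, and its mean delay is at most $\delta$. \qed

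\subsection{Proof of Corollaries \ref{c:first} and \ref{c:many}}

Let $N\le1$. Proposition~\ref{p:free} gives $Q_\infty^*\ge c\lambda A$. For the converse, place finitely many depots so that every point of $D$ is within $\delta/2$ of one. Serve each order alone, first come first served, by a round trip from the depot nearest its origin. The trip has length at most $3$, and we allow it exactly $3$ time units. Each depot is then an $M/D/n$ queue, whose mean wait is below $\delta/2$ for large $n$. Hence $Q_0^*\le3\lambda A$.

Let $N\ge1$. Theorem~\ref{thm} gives $Q_j^*\asymp\lambda A/b_j$, and Proposition~\ref{p:free} gives $Q_\infty^*\ge c\lambda A/b_\infty$. Corollary~\ref{c:first} follows from $\beta_1=N^{1/2}$ and $b_\infty\le\min\{\kappa,N\}$.

The condition $\delta\ge N^{-(j-1)/(j+1)}$ is equivalent to $\sqrt{N/\delta}\le N^{j/(j+1)}$, and then $b_j=b_\infty$. This proves Corollary~\ref{c:many}(a). Under the hypotheses of (b), we have $b_j=N^{j/(j+1)}$ and $b_{j-1}=N^{(j-1)/j}$. For (c), take $j=\lceil\log_2 2N\rceil$ in Theorem~\ref{thm}(b), so that $b_j\ge b_\infty/2$. \qed

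\end{document}
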